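# High-Power Spectral Efficiency of the Normal-Dispersion Manakov Channel at Bounded RMS Bandwidth Using Scattering Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-power pre-log of a continuous-time fiber channel with dispersion, Kerr nonlinearity and in-line amplifier noise. The fiber carries $n\ge2$ modes that obey the Manakov equation with normal dispersion. The input is band-limited, band-limited Gaussian noise is added at the launch and after every span, and the receiver observes the output waveform. Signals are periodic, and the period tends to infinity before the power $P$ does. We prove that if the root-mean-square (RMS) bandwidth along the link must stay below a fixed, sufficiently large value, then the spectral efficiency is $(n-1)\log P+O(\log\log P)$. The spectral efficiency therefore has no peak, and the nonlinearity costs exactly one mode. The lower bound uses constant-intensity signals, which are decoded from the scattering data of their polarization. The upper bound holds for all inputs and shows that any larger pre-log requires the bandwidth to grow as a power of $P$.

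## I. Introduction

The spectral efficiency of a linear channel with $n$ modes grows as $n\log P$. In an optical fiber, the Kerr effect mixes the signal with the amplifier noise, and the rates achieved by conventional transceivers eventually fall with power. A central question is whether the channel itself imposes such a limit.

A standard fiber carries two polarizations, and a multimode fiber carries more. When random coupling between the modes is strong, the field $u(x,t)\in\mathbb C^n$ obeys the Manakov equation [1, 2]. For normal dispersion its dimensionless form is
$$
iu_x+u_{tt}=2g(x)|u|^2u. \tag{1}
$$
Here $x$ is distance, $t$ is retarded time, $|u|^2$ is the total intensity, and $g(x)>0$ is the gain and loss profile.

### A. Summary of Prior Work

The peaked curves of [3, 4] are achievable rates, as are the dual-polarization bounds of [5]. They do not bound the capacity from above [6]. The linear Shannon formula was proved to be an upper bound for discretized models in [7]. Growth as $\frac12\log P$ per sample is achievable without dispersion [8] and in a time-discretized model with dispersion [9]. Neither model accounts for spectral broadening, whose importance is explained in [10]. Signaling with the nonlinear Fourier transform was developed in [11] and extended to two polarizations in [12].

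Our starting point is the work of Kazakopoulos and Moustakas [13]. They express the low-noise spectral efficiency of the scalar focusing channel through its scattering data. For white Gaussian input they find a peak, which they trace to the Gordon–Haus effect. Their analysis assumes $\gamma P_{\rm phys}\ll\beta_2B^2$, where $\gamma$ is the Kerr coefficient, $P_{\rm phys}$ the launch power, $\beta_2$ the magnitude of the dispersion and $B$ the bandwidth. They ask whether the spectral efficiency can grow without bound in the opposite limit, and they point to the defocusing, Manakov and multimode equations for further study.

### B. Contributions

We answer this question for (1) with $n\ge2$, and we find the exact pre-log at bounded RMS bandwidth.

The lower bound rests on an $n\times n$ unitary scattering problem built from the polarization. On a block of time, its input and output transfer matrices agree to accuracy $P^{-1/2}$, up to two unknown boundary factors. Each factor can be described with $O(\log^2P)$ nats, however long the block is, so the factors cost almost no rate. The argument never solves the noisy equation, and it also covers lossy spans, where (1) is not integrable.

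For the upper bound we show that bounded bandwidth forces the launch intensity to be nearly constant. We then bound the entropy of band-limited signals with nearly constant intensity.

Several ingredients have precedents.

- Constant-intensity modulation was considered as a remedy for Kerr interference in [14].
- The separation of polarization dynamics from intensity dynamics is known, by formal arguments, for two-component condensates [15].
- Our scattering problem is that of the Heisenberg ferromagnet [16]. The relation around a space-time rectangle is an approximate version of the global relation of Fokas [17].
- Stability of the Heisenberg flow at low regularity was studied by Jerrard and Smets [18].
- The virial identity used for the upper bound is a localized relative of those in [19].

### C. Paper Outline

Section II defines the channel, states the results and follows the scattering data through the noisy link. Section III proves the lower bound and Section IV the upper bound. Section V discusses their scope. Appendices A–C contain the remaining proofs.

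## II. Model Description and Scattering Transform

### A. Signal and Optical Fiber Channel Model

Time is measured in units of $1/B$ and power in units of $\beta_2B^2/\gamma$. The power $P$ is then the reciprocal of the parameter $Bt_s$ of [13]. Signals have an integer period $T$, and $\langle\cdot\rangle$ is the average over one period. Logarithms are natural, and $|\cdot|$ denotes the Euclidean or operator norm.

The input is a random band-limited signal
$$
U(t)=T^{-1/2}\sum_{m=0}^{T-1}c_me^{2\pi imt/T},\qquad c_m\in\mathbb C^n,\qquad \mathbb E\langle|U|^2\rangle\le P. \tag{2}
$$
The link has $K\ge1$ spans of length $L$, on which (1) holds. At $x=kL$, for $k=0,\dots,K$, an amplifier replaces $u$ by $u+w_k$. The output $Y$ is the field after the last amplifier.

The noises $w_k$ are independent of each other and of $U$. Each has an expansion as in (2), with independent $\mathcal{CN}(0,\epsilon^2I_n)$ coefficients. Its frequencies $m/T$ range over a fixed interval of length $W$ that contains $[0,1)$. All data are smooth, so (1) has a unique global smooth solution.

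The profile $g$ is $C^1$ on each closed span, with $0<g_-\le g\le g_+$. Let $v$ be the total variation of $\log g$ over the link, including its jumps. A lossless link has $g\equiv1$ and $v=0$.

The RMS angular bandwidth at distance $x$ is defined by
$$
\Omega(x)^2=\min_{\omega\in\mathbb R}\frac{\mathbb E\langle|u_t-i\omega u|^2\rangle}{\mathbb E\langle|u|^2\rangle}. \tag{3}
$$
As in [13], spectral efficiency is mutual information per unit of time and input bandwidth:
$$
\mathrm{SE}(P,\Omega)=\limsup_{T\to\infty}\ \sup\frac1T I(U;Y). \tag{4}
$$
The supremum is over inputs (2) with $\Omega(x)\le\Omega$ along the whole link. All results also hold with $\liminf$ in (4).

The constants $C,c,P_0$ depend only on $n,L,\epsilon,g_\pm$ and the noise band. They do not depend on $P,T,K,v$ or $\Omega$. We always assume $P\ge P_0$.

### B. Statement of Results

**Theorem 1 (lower bound).** *Let $n\ge2$ and $P\ge\max(P_0,K)$. For all sufficiently large $T$ there is an input (2) with $|U(t)|^2\equiv P$ such that $\sup_x\Omega(x)^2\le C(K+1)e^v$ and*
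$$
\frac1TI(U;Y)\ge(n-1)\log P-C\big[\log\log P+\log(K+1)+v\big]. \tag{5}
$$
*The bound remains true when $Y$ is replaced by $Y+Z$, for any random distortion with $\mathbb E\langle|Z|^2\rangle\le1$, even one that depends on the signal. If $g\equiv1$ and $K$ is fixed, then $\sup_x\Omega(x)^2\le2(K+1)\epsilon^2W+o(1)$ as $P,T\to\infty$.*

**Theorem 2 (upper bound).** *Let $P\ge P_0$, and let $T$ be sufficiently large in terms of $P$. Every input (2) with $\Omega(x)\le\Omega$ on the first span satisfies*
$$
\frac1TI(U;Y)\le
\begin{cases}
(n-1)\log P+2\log(1+\Omega)+C\log\log P,& n\ge2,\\[2pt]
\tfrac12\log P+\log(1+\Omega)+C\log\log P,& n=1.
\end{cases} \tag{6}
$$

Together they give the main result.

**Corollary 3.** *Fix a link with $n\ge2$. There is a finite $\Omega_0$ such that, for every fixed $\Omega>\Omega_0$,*
$$
\mathrm{SE}(P,\Omega)=(n-1)\log P+O(\log\log P)\qquad(P\to\infty). \tag{7}
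$$
*For a lossless link one may take $\Omega_0^2=2(K+1)\epsilon^2W$.*

The lossless threshold is small. For the 2000 km, 100 GHz example of [13], with the sign of the dispersion reversed, it corresponds to about 0.3 GHz.

### C. Conserved Quantities

Throughout we write
$$
\delta=P^{-1/2},\qquad\psi=\delta u,\qquad\rho=|\psi|^2,\qquad j=\operatorname{Im}(\psi^\dagger\psi_t).
$$
Then $i\psi_x+\psi_{tt}=2g\delta^{-2}\rho\psi$. We use two members of the Manakov hierarchy of conservation laws, arranged as sums of nonnegative terms:
$$
\begin{aligned}
\mathcal E&=\big\langle|\psi_t|^2+g\delta^{-2}(\rho-1)^2\big\rangle,\\
\mathcal H&=\big\langle g^{-1}\delta^2|\psi_{tt}|^2+4\rho|\psi_t|^2+\tfrac32\rho_t^2+2j^2+2g\delta^{-2}(\rho-1)^2(\rho+2)\big\rangle .
\end{aligned} \tag{8}
$$

**Lemma 4.** *Suppose that $|U|^2\equiv P$ and $K\le P$. Then, along the whole link, $1\le\mathbb E\langle\rho\rangle\le C$ and*
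$$
\mathbb E(\mathcal E+\mathcal H)\le C(K+1)e^v. \tag{9}
$$
*If $g\equiv1$, then also $\mathbb E\mathcal E\le\mathbb E\mathcal E_{\rm in}+2(K+1)\sigma^2+CK^2\delta^2$. Here $\sigma^2$ is the noise power per mode and amplifier, which tends to $\epsilon^2W$ as $T\to\infty$.*

The proof is in Appendix A. The lemma says that the intensity is stiff: $\rho-1$ remains of order $\delta$ in mean square.

### D. Scattering Data of the Polarization

Define the Hermitian $n\times n$ matrices
$$
Q=\psi\psi^\dagger,\qquad J=i(\psi_t\psi^\dagger-\psi\psi_t^\dagger),\qquad R=\phi(\rho)Q,\quad\text{where }\phi(\rho)=\frac2{1+\rho^2}.
$$
The nonlinear term is a real scalar multiple of $\psi$, so it cancels from $Q_x$. Direct calculation gives
$$
Q_x=J_t,\qquad[J,Q]=i(\rho Q_t-\rho_tQ). \tag{10}
$$
For a spectral parameter $\kappa$, put
$$
\mathsf A=i\kappa Q,\qquad\mathsf B=i\kappa J+i\kappa^2R .
$$
Since $[Q,R]=0$, the curvature of this pair is
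$$
\mathsf F:=\mathsf A_x-\mathsf B_t+[\mathsf A,\mathsf B]
=i\kappa^2\big[(\rho-\phi)Q_t-(1+\phi')\rho_tQ\big].
$$
We have $\phi(1)=1$ and $\phi'(1)=-1$, so $|\rho-\phi|+\rho|1+\phi'|\le C|\rho-1|$. Also $|R|\le1$ and $|Q_t|,|\rho_t|,|J|\le2\sqrt\rho\,|\psi_t|$. Hence
$$
|\mathsf F|\le C|\kappa|^2\,|\rho-1|\,\sqrt\rho\,|\psi_t|. \tag{11}
$$
By Lemma 4, the mean curvature is of order $\delta$.

Divide the period into blocks $I_\nu=[t_\nu,t_{\nu+1}]$. At a fixed distance, let $\Phi(t,s)$ solve $\partial_t\Phi=\mathsf A\Phi$ with $\Phi(s,s)=I$. The *scattering data* of block $\nu$ are the matrices
$$
\Phi_\nu(\kappa)=\Phi(t_{\nu+1},t_\nu).
$$
We write $\Phi^{\rm in}_\nu$ for the data of $\delta U$ and $\Phi^{\rm out}_\nu$ for those of $\delta(Y+Z)$.

Along the line $t=t_\nu$, solve $\partial_xV=\mathsf BV$ with $V=I$ at $x=0$, continuously across the amplifiers. The value at $x=KL$ is the *boundary factor* $V_\nu(\kappa)$. All these matrices are unitary for real $\kappa$. For functions of $\kappa$ we use the norm $\|f\|=\sup_{-4\pi\le\kappa\le4\pi}|f(\kappa)|$.

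### E. Impact of Noise on Scattering Data

**Lemma 5.** *Under the assumptions of Lemma 4, for any division into blocks,*
$$
\frac1T\,\mathbb E\sum_\nu\big\|V_{\nu+1}^\dagger\Phi^{\rm out}_\nu V_\nu-\Phi^{\rm in}_\nu\big\|\le C\delta(K+1)^2e^v. \tag{12}
$$

*Proof.* Within a span, variation of constants gives
$$
\partial_x\Phi_\nu=\int_{I_\nu}\Phi(t_{\nu+1},s)\,\mathsf A_x(s)\,\Phi(s,t_\nu)\,ds .
$$
Substitute $\mathsf A_x=\mathsf B_t-[\mathsf A,\mathsf B]+\mathsf F$. The first two terms give the $s$-derivative of $\Phi(t_{\nu+1},s)\mathsf B(s)\Phi(s,t_\nu)$, so
$$
\partial_x\Phi_\nu=\mathsf B(t_{\nu+1})\Phi_\nu-\Phi_\nu\mathsf B(t_\nu)+\int_{I_\nu}\Phi\,\mathsf F\,\Phi\,ds .
$$
By unitarity, the $x$-derivative of $V(x,t_{\nu+1})^\dagger\Phi_\nu V(x,t_\nu)$ has norm at most $\int_{I_\nu}|\mathsf F|$. By (9), (11) and Cauchy–Schwarz, $\mathbb E\langle\|\mathsf F\|\rangle\le C\delta(K+1)e^v$. Integrating over the link bounds the contribution of the spans.

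At an amplifier, $\Phi_\nu$ changes by at most $|\kappa|\int_{I_\nu}|Q^+-Q^-|$, again by unitarity. Moreover,
$$
\mathbb E\langle|Q^+-Q^-|\rangle\le\mathbb E\big\langle2\delta|\psi||w_k|+\delta^2|w_k|^2\big\rangle\le C\delta .
$$
The same estimate applies to $Z$. Adding these $K+2$ contributions proves (12). ∎

## III. Spectral Efficiency from the Scattering Data

We now prove Theorem 1. Put
$$
\ell=\big[(K+1)e^v\log P\big]^3 .
$$
This is as large as we need once $P_0$ is large. Assume $T\ge10\ell$, and divide the period into equal blocks with length between $\ell$ and $2\ell$.

### A. A Band-Limited Input of Constant Intensity

Let $M=\lfloor(1-1/\ell)T\rfloor$, $M'=T+1-M$ and $\tau_s=sT/M$. The data $\mathbf b=(b_0,\dots,b_{M-1})$ are independent and uniform on
$$
\{b\in\delta(\mathbb Z+i\mathbb Z)^{n-1}:\ |b|\le\ell^{-3}\}.
$$
This set has at least $(c\ell^{-3}/\delta)^{2n-2}$ points. Since $\log P\le\ell$,
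$$
H(\mathbf b)\ge T\big[(n-1)\log P-C\log\ell\big]. \tag{13}
$$
With $D_m(t)=m^{-1}\sum_{k=0}^{m-1}e^{2\pi ikt/T}$, set
$$
b(t)=\sum_sb_s\,D_M(t-\tau_s)\,D_{M'}(t-\tau_s).
$$
This signal has the frequencies allowed in (2), and $b(\tau_s)=b_s$. For $m\le M$ we have $\sum_s|D_m(t-\tau_s)|^2=M/m$. Cauchy–Schwarz therefore gives
$$
|b(t)|\le\ell^{-3}\sqrt{M/M'}\le\ell^{-5/2}.
$$

By the Fejér–Riesz theorem, $1-|b|^2=|a|^2$ for a scalar polynomial $a$ in $e^{2\pi it/T}$ of degree less than $T$. Choose the factor with no zeros in the closed unit disk and with positive constant term. Then
$$
\log a=(1+i\mathsf H)\log|a|, \tag{14}
$$
where $\mathsf H$ is the periodic Hilbert transform. We launch
$$
U=\sqrt P\,(a,b).
$$
This input satisfies (2), and $|U|^2\equiv P$.

Lemma 4 gives $\Omega(x)^2\le\mathbb E\mathcal E\le C(K+1)e^v$. By (14), $\langle|a-1|^2+|b|^2\rangle\le C\ell^{-5}$. Bernstein's inequality then gives $\mathcal E_{\rm in}\le C\ell^{-5}=o(1)$, so the lossless bandwidth statement also follows from Lemma 4.

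### B. Cost of the Boundary Factors

**Lemma 6.** *The blocks can be placed so that there is a discrete random variable $G$, with $H(G)\le CT$, that determines functions $\widehat V_\nu$ satisfying $\|\widehat V_\nu-V_\nu\|\le\delta$.*

*Proof.* Let $\beta(t)=\int_0^{KL}(1+|J|)\,dx$. By (9), $\mathbb E\langle\beta^2\rangle\le C(K+1)^3e^v\le C\ell$. Averaging over translations of the blocks, we find a deterministic placement for which the average of $\mathbb E\beta(t_\nu)^2$ over $\nu$ is at most $C\ell$.

The function $V_\nu$ is entire in $\kappa$. By Gronwall's inequality, $|V_\nu|\le e^{C\beta(t_\nu)}$ on the complex disk $|\kappa|\le8\pi$. Its $k$th Taylor coefficient in the variable $\kappa/4\pi$ thus has norm at most $2^{-k}e^{C\beta(t_\nu)}$.

Let $d_\nu=\lceil C'(\beta(t_\nu)+\log P)\rceil$, with $C'$ large. Keep the first $d_\nu$ coefficients, and round the real and imaginary parts of their entries to multiples of $2^{-d_\nu}$. The resulting polynomial $\widehat V_\nu$ is within $\delta$ of $V_\nu$.

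Each entry is at most $2^{d_\nu}$ in modulus, so a prefix code describes $d_\nu$ and $\widehat V_\nu$ with $Cd_\nu^2$ bits. There are at most $T/\ell$ blocks, and the average of $\mathbb Ed_\nu^2$ is at most $C\ell$. Hence $H(G)\le CT$ for $G=(\widehat V_\nu)_\nu$. ∎

### C. Stable Inversion

**Lemma 7.** *Any two data sequences $\mathbf b,\tilde{\mathbf b}$ satisfy*
$$
\frac1M\sum_s|b_s-\tilde b_s|\le C\ell^5\Big(\delta+\frac1T\sum_\nu\|\Phi^{\rm in}_\nu-\tilde\Phi^{\rm in}_\nu\|\Big). \tag{15}
$$

*Proof.* Write $\Delta f=f-\tilde f$, and let $\Sigma=b\bar a$ be the lower-left block of $Q$. The diagonal blocks of $Q$ are
$$
Q_{11}=\tfrac12\Big(1+\sqrt{1-4|\Sigma|^2}\Big),\qquad\Sigma\Sigma^\dagger/Q_{11}.
$$
Hence $|\Delta Q|\le C|\Delta\Sigma|$. Also $|Q-Q_0|\le C\ell^{-5/2}$, where $Q_0=\operatorname{diag}(1,0,\dots,0)$.

*Step 1: the Fourier transform on one block.* Translate the block so that it starts at $0$, and put $\sigma_\nu=\int_{I_\nu}|\Delta\Sigma|$. Variation of constants gives
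$$
\Delta\Phi_\nu=i\kappa\int_{I_\nu}\Phi(t_{\nu+1},s)\,\Delta Q(s)\,\tilde\Phi(s,0)\,ds .
$$
Each propagator here differs by at most $C\ell^{-3/2}$ from the propagator of $i\kappa Q_0$. Taking the lower-left block, we find that $F_\nu(\kappa)=\int_{I_\nu}e^{i\kappa s}\Delta\Sigma(s)\,ds$ obeys
$$
|F_\nu(\kappa)|\le|\kappa|^{-1}\|\Delta\Phi_\nu\|+C\ell^{-3/2}\sigma_\nu .
$$
Use this for $\ell^{-3}\le|\kappa|\le4\pi$. For smaller $|\kappa|$, use $|F_\nu'|\le2\ell\sigma_\nu$. The result is
$$
\|F_\nu\|\le\ell^3\|\Delta\Phi_\nu\|+C\ell^{-3/2}\sigma_\nu. \tag{16}
$$

*Step 2: recovering $\Sigma$.* Fix a Schwartz function $\eta$ whose Fourier transform equals $1$ on $[-2\pi,2\pi]$ and vanishes outside $[-4\pi,4\pi]$. The frequencies of $\Delta\Sigma$ lie in $[-2\pi,2\pi]$, so $\Delta\Sigma=\eta*\Delta\Sigma$.

The function $\eta*(\mathbf 1_{I_\nu}\Delta\Sigma)$ on the line is bounded by $C\|F_\nu\|$. Its $L^1$ norm over the points farther than $\ell$ from $I_\nu$ is at most $C\sigma_\nu/\ell$. Summing over blocks and using (16),
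$$
\sum_\nu\sigma_\nu\le C\sum_\nu\big(\ell\|F_\nu\|+\sigma_\nu/\ell\big)\le C\ell^4\sum_\nu\|\Delta\Phi_\nu\|+C\ell^{-1/2}\sum_\nu\sigma_\nu .
$$
The last term is absorbed on the left, which leaves
$$
\langle|\Delta\Sigma|\rangle\le C\ell^4T^{-1}\sum_\nu\|\Delta\Phi_\nu\|. \tag{17}
$$

*Step 3: recovering the data.* Take $p=1+1/\log P$. By M. Riesz's theorem, $\mathsf H$ has norm at most $C/(p-1)$ on $L^p$, for every period. We have $|\Delta\log|a||\le C|\Delta\Sigma|$ and $|\Delta\Sigma|\le1$, so (14) gives
$$
\langle|\Delta a|\rangle\le C\log P\,\langle|\Delta\Sigma|\rangle^{1/p}\le C\log P\,\big(\delta+\langle|\Delta\Sigma|\rangle\big).
$$
Since $b=\Sigma/\bar a$ and $|a|\ge\frac12$, the same bound holds for $\langle|\Delta b|\rangle$. Finally, Bernstein's inequality in $L^1$ gives
$$
\frac1M\sum_s|\Delta b(\tau_s)|\le\langle|\Delta b|\rangle+\frac TM\langle|\partial_t\Delta b|\rangle\le C\langle|\Delta b|\rangle .
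$$
Combining these estimates with (17) and $\log P\le\ell$ proves (15). ∎

### D. A Lower Bound for the Spectral Efficiency

Given $Y+Z$ and $G$, form $\widehat\Phi_\nu=\widehat V_{\nu+1}^\dagger\Phi_\nu^{\rm out}\widehat V_\nu$. Lemmas 5 and 6 give
$$
T^{-1}\,\mathbb E\sum_\nu\|\widehat\Phi_\nu-\Phi_\nu^{\rm in}\|\le C\ell\delta .
$$
Let $\tilde{\mathbf b}$ be a data sequence that minimizes $\sum_\nu\|\widehat\Phi_\nu-\tilde\Phi^{\rm in}_\nu\|$. The triangle inequality and Lemma 7 give
$$
M^{-1}\sum_s\mathbb E|b_s-\tilde b_s|\le C\ell^6\delta .
$$
The vector $(b_s-\tilde b_s)/\delta$ lies in $\mathbb Z^{2n-2}$. A random vector in this lattice with mean norm $r$ has entropy at most $C\log(2+r)$. Subadditivity and concavity therefore give $H(\mathbf b\mid Y+Z,G)\le CT\log\ell$.

The input $U$ and the data $\mathbf b$ determine each other, so
$$
I(U;Y+Z)\ge H(\mathbf b)-H(\mathbf b\mid Y+Z,G)-H(G).
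$$
The variable $G$ is only an accounting device, and the receiver is not given it. Inserting (13) and Lemma 6 yields (5). This proves Theorem 1. ∎

## IV. An Upper Bound for the Spectral Efficiency

Now let $U$ be any input as in Theorem 2. Let $\psi_B$ be the projection of $\delta(U+w_0)$ onto the signal band. The remaining part of $w_0$ is independent of $(U,\psi_B)$, so data processing gives
$$
I(U;Y)\le I(U;\psi_B)=h(\psi_B)-nT\log(\pi e\,\epsilon^2\delta^2). \tag{18}
$$
Here $h(\psi_B)$ is the differential entropy of the samples $\psi_B(0),\dots,\psi_B(T-1)$. These are a unitary transform of the Fourier coefficients.

The bound needs two facts. The first is dynamical: a variation in the launch intensity produces spectral broadening that no choice of the input can cancel.

**Lemma 8.** *Let $n\ge1$. If $\Omega(x)\le\Omega$ on the first span, then*
$$
\mathbb E\big\langle\big|\partial_t|\psi_B|^2\big|\big\rangle\le C\delta(1+\Omega)\log^{5/2}P .
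$$

The second is geometric: a nearly constant intensity imposes two real constraints per Nyquist interval.

**Lemma 9.** *Let $n\ge2$ and $\delta\le\varepsilon\le1$. Let $f$ be a random $\mathbb C^n$-valued signal in the band of (2) whose samples have a density. Suppose that*
$$
\mathbb E\langle|f|^2\rangle\le C,\qquad\mathbb E\big\langle\big|\partial_t|f|^2\big|\big\rangle\le C\varepsilon\log^3P .
$$
*Then $h(f)\le T(2\log\varepsilon+C\log\log P)$ whenever $T\ge\lceil\log P\rceil^6$.*

The proofs are in Appendices B and C.

*Proof of Theorem 2.* Put $\varepsilon=\delta(1+\Omega)$. If $\varepsilon>1$, then (6) follows from (18) and the Gaussian maximum-entropy bound $h(\psi_B)\le CT$.

Suppose that $\varepsilon\le1$. For $n\ge2$, Lemma 8 allows us to apply Lemma 9 to $f=\psi_B$. Then (18) gives
$$
T^{-1}I(U;Y)\le2\log\varepsilon-2n\log\delta+C\log\log P,
$$
which is the first case of (6). For $n=1$, apply Lemma 9 to the $\mathbb C^2$-valued signal made of two independent copies of $\psi_B$. This gives $h(\psi_B)\le T(\log\varepsilon+C\log\log P)$, and (18) gives the second case. ∎

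## V. Discussion and Outlook

The same stiffness of the intensity lies behind both bounds. It removes one complex degree of freedom, because a modulated intensity broadens the spectrum. It protects the other $n-1$, because it makes the polarization scattering problem nearly flat. On a lossless link, the penalty for these $n-1$ modes is at most of order $\log(K+1)+\log\log P$. By comparison, the Gordon–Haus penalty found in [13] for the scalar focusing channel behaves as $\log(KP^2)$.

The results concern the model of Section II. Brillouin and Raman scattering and polarization-mode dispersion are absent, and we make no claim about rates at present launch powers. The upper bound uses the noise of the launch amplifier.

The receiver is unfiltered, as in [13]. The distortion $Z$ in Theorem 1 allows for receiver noise of bounded power and for finite precision. By (9) it also allows for an optical filter of width of order $\sqrt P$. We have not determined the pre-log behind an optical filter of fixed width.

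For $n=1$ we obtain only the upper bound in (6). Anomalous dispersion, including the scalar channel of [13], is not covered. The identities (10) still hold there, but the conserved quantities (8) lose their positivity.

## Appendix A: Proof of Lemma 4

We use the standard conservation laws of the Manakov system [1]. For $g=1$, define
$$
\Gamma_1=u,\qquad\Gamma_{k+1}=\partial_t\Gamma_k-\sum_{\substack{p+q=k\\p,q\ge1}}\Gamma_p\,(u^\dagger\Gamma_q).
$$
Each $\langle u^\dagger\Gamma_k\rangle$ is conserved by smooth periodic solutions of (1). The case $k=1$ is the power, and $k=3$ gives $\langle|u_t|^2+|u|^4\rangle$.

For $k=5$, write $r=|u|^2$ and $z=u^\dagger u_t$. Then
$$
\Gamma_3=u_{tt}-ru,\qquad\Gamma_4=u_{ttt}-r_tu-2ru_t-zu .
$$
Integration by parts gives
$$
\begin{aligned}
\langle u^\dagger\Gamma_5\rangle&=\langle-u_t^\dagger\Gamma_4-2r\,u^\dagger\Gamma_3-z^2\rangle\\
&=\big\langle|u_{tt}|^2+4r|u_t|^2+\tfrac32r_t^2+2(\operatorname{Im}z)^2+2r^3\big\rangle .
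\end{aligned}
$$
Substitute $\sqrt g\,\psi/\delta$ for $u$, and use $\rho^3-3\rho+2=(\rho-1)^2(\rho+2)$. This shows that $\mathcal E$ and $\mathcal H$ are conserved when $g$ is constant.

When $g$ varies, only their explicit dependence on $g$ contributes to their change. Each term in (8) is nonnegative and proportional to $g^{-1}$, $1$ or $g$. The variation of $g$ therefore multiplies $\mathcal E+\mathcal H$ by a total factor of at most $e^v$.

Each amplifier increases $\mathbb E\langle\rho\rangle$ by $n\sigma^2\delta^2$, which proves the first claim. For the second, write $\mathcal E+\mathcal H=\langle|\mathbf f|^2\rangle$. Up to factors bounded above and below, the components of $\mathbf f$ are
$$
\psi_t,\quad\delta\psi_{tt},\quad\psi\otimes\psi_t,\quad\rho_t,\quad j,\quad\delta^{-1}(\rho-1),\quad\delta^{-1}(\rho-1)\psi .
$$
At each $t$, all moments of $w_k$ and its derivatives are bounded uniformly in $T$, and the odd moments vanish. Expanding the polynomial $\mathbf f$ under $\psi\mapsto\psi+\delta w_k$, conditionally on $\psi$, gives
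$$
|\mathbb E(\mathbf f^+-\mathbf f)|\le C\delta(1+|\psi|),\qquad
\mathbb E|\mathbf f^+-\mathbf f|^2\le C(1+\rho^2+\delta^2|\psi_t|^2).
$$
Since $\rho^2\le2+C\delta^2|\mathbf f|^2$, it follows that
$$
\mathbb E|\mathbf f^+|^2\le(1+C\delta^2)|\mathbf f|^2+C .
$$
At the input, $\rho\equiv1$ and Bernstein's inequality give $\mathcal E+\mathcal H\le C$. Iterating over the amplifiers, with $K\delta^2\le1$, proves (9).

The same expansion shows that the mean increase of $\mathcal E$ at an amplifier, for $g=1$, is
$$
2\sigma^2\,\mathbb E\langle\rho\rangle+2n\sigma^2\,\mathbb E\langle\rho-1\rangle+O(\delta^2)=2\sigma^2+O(K\delta^2).
$$
Summing proves the last claim. ∎

## Appendix B: Proof of Lemma 8

On the first span,
$$
\rho_x=-2j_t,\qquad j_x=-\partial_t\big(2|\psi_t|^2+g\delta^{-2}\rho^2-\tfrac12\rho_{tt}\big). \tag{B1}
$$
The minimizing frequency in (3) is $\mathbb E\langle j\rangle/\mathbb E\langle\rho\rangle$. It is conserved by (B1), and it is bounded because $U+w_0$ is band-limited. Hence
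$$
\mathbb E\langle\rho\rangle\le C,\qquad\mathbb E\langle|\psi_t|^2\rangle\le C(1+\Omega)^2. \tag{B2}
$$

**1. A local virial inequality.** We work around an arbitrary time, translated to $0$. Let $\chi(t)=c\,e^{-1/(1-t^2)}$ on $(-1,1)$, with $\int\chi=1$, and put $\lambda=\log^4P$.

The quantity $|\chi''|+\chi'^2/\chi$ is at most $C(1-t^2)^{-4}\chi$. Separating the cases according to whether $(1-t^2)^{-1}\le2\log P$, we get
$$
|\chi''|+\chi'^2/\chi\le C\min(1,\ \lambda\chi+\delta^2). \tag{B3}
$$
With integrals over $[-1,1]$, define the following functions of $x$:
$$
\mu=\int\chi\rho,\qquad\mu^*=\int\rho,\qquad D=\int\chi(\rho-\mu)^2,\qquad E=\int(\rho+|\psi_t|^2).
$$
Note that $\sup_{[-1,1]}\rho\le CE$. Since $\mu_x=2\int\chi'j$ and $|j|\le\sqrt\rho\,|\psi_t|$,
$$
|\mu_x|\le C\sqrt{\mu E}. \tag{B4}
$$
Set
$$
\varphi(t)=\int_{-1}^t\chi(\rho-\mu),\qquad\mathcal M=\int\varphi j .
$$
The function $\varphi$ vanishes at both endpoints, and $\chi$ is monotone on each half of the interval. Integrating from the nearer endpoint gives $|\varphi|\le\sqrt{\chi D}$. Thus
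$$
|\mathcal M|\le\sqrt{D\mu E}. \tag{B5}
$$
Next, $\varphi_x=-2\chi j+r$, where $r(t)=\int_{-1}^t(2\chi'j-\chi\mu_x)$ also vanishes at both endpoints. Integrating in the same way and using (B3) and (B4),
$$
|r|\le C\sqrt{(\lambda\chi+\delta^2)\mu E}.
$$
By (B1) and integration by parts,
$$
\begin{aligned}
\mathcal M_x={}&g\delta^{-2}\int\chi(\rho-\mu)^2(\rho+\mu)+2\int\chi(\rho|\psi_t|^2-j^2)+\tfrac12\int\chi\rho_t^2\\
&+\int rj-2\mu\int\chi|\psi_t|^2-\tfrac14\int\chi''(\rho-\mu)^2 .
\end{aligned}
$$
The three terms on the first line are nonnegative. Each term on the second line is bounded in modulus by $CE(\lambda\mu+\delta^2\mu^*)$. For the first of them use Cauchy–Schwarz, and for the last use (B3) and $\rho\le CE$. Therefore
$$
\mathcal M_x\ge g_-\delta^{-2}\mu D-CE(\lambda\mu+\delta^2\mu^*). \tag{B6}
$$

**2. The intensity at the launch.** Take $P_0$ so large that $\sqrt\delta<\min(L,\frac12)$. Define
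$$
\mathcal A=1+\sup_{0<x\le\sqrt\delta}\mu^*(x)+\sum_X\frac1X\int_0^XE\,dx .
$$
The sum runs over the $O(\log P)$ values $X=2^{-k}\sqrt\delta\ge\delta/2$ with $k\ge0$. Write $\rho_0$ and $\mu_0$ for the values just after the launch amplifier.

Testing the continuity equation with a smooth cutoff bounds the supremum in $\mathcal A$ by
$$
\int_{-2}^2\rho_0+C\int_0^{\sqrt\delta}\!\!\int_{-2}^2|j| .
$$
Averaging over the center of the time interval and using (B2), we obtain
$$
\mathbb E\langle\mathcal A\rangle\le C(1+\Omega)^2\log P,\qquad\mathbb E\langle\mu_0\rangle\le C. \tag{B7}
$$

Fix a smooth even function $q\ge0$, supported in $[-\frac16,\frac16]$, with $\int q=1$. We claim that
$$
\Big|\int q'\rho_0\Big|\le C\delta\sqrt{\lambda(1+\mu_0)\mathcal A}. \tag{B8}
$$
The left side is at most $C\mu_0$. We may therefore assume that
$$
\mu_0>C_1\delta\sqrt{(1+\mu_0)\mathcal A}
$$
for a large constant $C_1\ge2$. Then $\vartheta=\mu_0/(1+\mu_0)$ lies in $[\delta,1]$. Choose $X$ from the sum above with $X\le\delta/\sqrt\vartheta<2X$. It satisfies
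$$
X\sqrt{\mathcal A}\le\sqrt{\mu_0}/C_1,\qquad\delta^2\mathcal A\le\mu_0,\qquad\delta^2/X^2\le4\mu_0 .
$$
By (B4), $\mu_0/2\le\mu\le2\mu_0$ on $(0,X]$ if $C_1$ is large enough. On that interval, (B6) becomes
$$
\mathcal M_x\ge c\,\delta^{-2}\mu_0D-C\lambda\mu_0E .
$$
Multiply by $s(x)^2$, where $s(x)=\sin(\pi x/X)$, and integrate by parts. By (B5),
$$
c\,\delta^{-2}\mu_0\int_0^Xs^2D\le\frac CX\int_0^Xs\sqrt{D\mu_0E}+C\lambda\mu_0X\mathcal A .
$$
Young's inequality and $\delta^2/X^2\le4\mu_0$ give $\int_0^Xs^2D\le C\delta^2\lambda X\mathcal A$. Hence $D(x_*)\le C\delta^2\lambda\mathcal A$ at some $x_*\le X$. At that distance,
$$
\Big|\int q'\rho\Big|=\Big|\int q'(\rho-\mu)\Big|\le C\delta\sqrt{\lambda\mathcal A}.
$$
Between $0$ and $x_*$, the integral $\int q'\rho$ changes by at most
$$
2\int_0^X\Big|\int q''j\Big|\,dx\le CX\sqrt{\mu_0\mathcal A}\le C\delta\sqrt{(1+\mu_0)\mathcal A}.
$$
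This proves (B8).

**3. Conclusion.** By (B7), (B8) and Cauchy–Schwarz,
$$
\mathbb E\langle|q'*\rho_0|\rangle\le C\delta(1+\Omega)\log^{5/2}P .
$$
The out-of-band noise contributes $\mathbb E\langle|\rho_0-|\psi_B|^2|\rangle\le C\delta$, so the same bound holds for $q'*|\psi_B|^2$.

The frequencies of $|\psi_B|^2$ lie in $[-2\pi,2\pi]$, where $\hat q\ge\frac12$. Hence $\partial_t|\psi_B|^2$ is the convolution of $q'*|\psi_B|^2$ with a fixed Schwartz function. This proves the lemma. ∎

## Appendix C: Proof of Lemma 9

### 1. Polynomials with prescribed intensity

Give the space of polynomials $p(\theta)=\sum_{k=0}^{m-1}c_ke^{ik\theta}$, with $c_k\in\mathbb C^n$, the Euclidean norm $|\mathbf c|$ of the coefficients.

**Lemma 10.** *Let $n,m\ge2$ and $\delta\le\varepsilon\le1$, and let $r$ be a bounded measurable real function. The set*
$$
\mathcal S=\big\{p:\ |\mathbf c|\le1,\ \sup_\theta\big||p|^2-r\big|\le\varepsilon\big\}
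$$
*can be covered by at most $(Cm\log P)^{Cm}\,\varepsilon^{2m-1}\delta^{-2nm}$ balls of radius $\delta$.*

*Proof.* Let the $c_k$ be independent standard complex Gaussian vectors. For a real polynomial $y=\sum_{|k|<m}y_ke^{ik\theta}$, let $\mathsf T_k=(y_{a-b})_{0\le a,b<k}$ be its Hermitian Toeplitz matrix. Put $d_k=\det(\mathsf T_k+iI)$ and $d_0=1$. Gaussian integration gives
$$
\Big|\mathbb E\exp\Big(i\int y|p|^2\frac{d\theta}{2\pi}\Big)\Big|=|d_m|^{-n}.
$$
The ratio $d_{k-1}/d_k$ is a diagonal entry of $(\mathsf T_k+iI)^{-1}$, so $|d_k|\ge|d_{k-1}|\ge1$. Since $n\ge2$, we have $|d_m|^{-n}\le|d_{m-1}d_m|^{-1}$.

The coefficient $y_k$ and its conjugate occur in $\mathsf T_{k+1}$ only in two corners. Expanding in those entries,
$$
d_{k+1}=-d_{k-1}|y_k|^2+\text{an affine function of }(y_k,\bar y_k).
$$
Divide by $d_{k-1}$ and take the real part. For some $z\in\mathbb C$ and $s\in\mathbb R$ independent of $y_k$, we obtain
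$$
|d_{k+1}/d_{k-1}|\ge\max\big(1,\ \big||y_k-z|^2-s\big|\big).
$$
The set where $\big||y_k-z|^2-s\big|\le\tau$ has area at most $2\pi\tau$. It follows that
$$
\int_{|y_k|\le1/\varepsilon}\frac{d^2y_k}{|d_kd_{k+1}|}\le\frac{C\log P}{|d_{k-1}d_k|}.
$$
Integrate successively over $y_{m-1},\dots,y_1$, and then over $y_0$ using $d_1=y_0+i$. The integral of $|d_m|^{-n}$ over $\max_k|y_k|\le1/\varepsilon$ is at most $(C\log P)^m$.

Esseen's concentration inequality states that a random vector in $\mathbb R^d$, with characteristic function $\varphi$, lies in any given cube of side $8\varepsilon$ with probability at most
$$
(C\varepsilon)^d\int_{[-1/\varepsilon,1/\varepsilon]^d}|\varphi| .
$$
Apply it to the $2m-1$ real Fourier coordinates of $|p|^2$. On $|\mathbf c|\le2$ the Gaussian density is at least $C^{-m}$. Hence the set of $p$ with $|\mathbf c|\le2$, for which these Fourier coordinates are within $4\varepsilon$ of those of $r$, has volume at most $(C\log P)^m\varepsilon^{2m-1}$.

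This set contains the disjoint balls of radius $\delta/2$ around a maximal $\delta$-separated subset of $\mathcal S$. Each ball has volume at least $(\delta/Cm)^{2nm}$, and the covering bound follows. ∎

### 2. Reduction to short blocks

The factor $m^{Cm}$ in Lemma 10 is harmless only for short polynomials, so we localize. In this subsection put
$$
N=\lceil\log P\rceil,\quad\ell=N^3,\quad I=[-6N^2,\ \ell+6N^2],\quad\ell'=|I|.
$$
Let $k_N$ be the probability density proportional to $[\sin(t/N^2)/(t/N^2)]^{2N}$. Its Fourier transform is supported in $[-2/N,2/N]$. For large $P$ and $s\ge3N^2$,
$$
\int_{|t|>s}k_N\le s(N^2/s)^{2N}\le\delta s^{-2}.
$$
The window $\zeta=k_N*\mathbf 1_{[-3N^2,\,\ell+3N^2]}$ therefore takes values in $[0,1]$ and satisfies
$$
\zeta\ge1-\delta\ \text{ on }[0,\ell],\qquad
\zeta(t+k\ell')\le\frac{\delta}{(1+|k|)^2}\quad(t\in I,\ k\in\mathbb Z\setminus\{0\}).
$$

Call the block $[0,\ell)$ *good* if
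$$
\sum_{k\in\mathbb Z}(1+|k|)^{-2}\sup_{I+k\ell'}|f|\le\ell^2,\qquad
\int_I\big|\partial_t|f|^2\big|\le\ell^3\varepsilon. \tag{C1}
$$
Define goodness for the other full blocks of the period by translation.

The supremum of $|f|$ on an interval of length at least $1$ is at most the integral of $|f|+|f_t|$ over it. By Bernstein's inequality and the hypotheses of Lemma 9, the two left sides in (C1) have expectations at most $C\ell$ and $C\ell^2\varepsilon$, on average over the blocks. Markov's inequality shows that the average probability of a bad block is at most $C/\ell$.

For a good block, consider the periodization
$$
p(t)=\sum_{k\in\mathbb Z}(\zeta f)(t+k\ell').
$$
The spectrum of $\zeta f$ lies in $[-2/N,\,2\pi+2/N]$. By Poisson summation, $p$ has frequencies in a fixed set of $m$ consecutive harmonics of the period $\ell'$, where $\ell\le m\le\ell+CN^2$. Up to a unimodular factor, it has the form used in Lemma 10.

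By (C1), on $I$ we have
$$
|p-\zeta f|\le\delta\ell^2,\qquad|p|\le2\ell^2,\qquad\big||p|^2-\alpha\zeta^2\big|\le4\ell^4\varepsilon
$$
for some $\alpha\in\delta\mathbb Z\cap[0,\ell^4]$. Also $|p-f|\le2\delta\ell^2$ on $[0,\ell]$.

For each $\alpha$, apply Lemma 10 to $p/(2\ell^2)$. Each ball of the covering determines the samples $f(0),\dots,f(\ell-1)$ to within $C\ell^3\delta$. The sample vector of a good block therefore lies in a fixed set $\mathcal G\subset\mathbb C^{n\ell}$ of volume at most
$$
\frac{2\ell^4}{\delta}\,(Cm\log P)^{Cm}\,\varepsilon^{2m-1}\delta^{-2nm}\,(C\ell^3\delta)^{2n\ell}
\le\ell^{C\ell}\varepsilon^{2\ell}=:\mathcal V .
$$
Here we used $m-\ell\le CN^2$ and $\delta^{-CN^2}\le e^{C\ell}$.

### 3. The entropy bound

Let $\mathbf s$ be the sample vector of one block. The function
$$
\tfrac12\Big(\mathcal V^{-1}\mathbf 1_{\mathcal G}(\mathbf s)+\pi^{-n\ell}e^{-|\mathbf s|^2}\Big)
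$$
has integral at most one. By Gibbs' inequality, $h(\mathbf s)$ is at most the expectation of its negative logarithm. Use the first summand on good blocks and the second on bad blocks. Since $\log\mathcal V\ge-\ell\log P$,
$$
h(\mathbf s)\le\log(2\mathcal V)+C\ell\log P\cdot\mathbb P(\text{bad})+\mathbb E|\mathbf s|^2 .
$$
Sum over the full blocks, and use the Gaussian density for the fewer than $\ell$ remaining samples. The second moments add up to at most $CT$. The bad-block terms add up to at most $CT\log P/\ell\le CT$. Thus
$$
h(f)\le T(2\log\varepsilon+C\log\ell)+C\ell\log P .
$$
For $T\ge\ell^2$ this proves Lemma 9. ∎

## References

1. S. V. Manakov, Sov. Phys. JETP **38**, 248 (1974); M. J. Ablowitz, B. Prinari and A. D. Trubatch, *Discrete and Continuous Nonlinear Schrödinger Systems* (Cambridge University Press, 2004).
2. A. Mecozzi, C. Antonelli and M. Shtaif, Opt. Express **20**, 11673 (2012).
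3. P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).
4. R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini and B. Goebel, J. Lightwave Technol. **28**, 662 (2010).
5. F. J. García-Gómez and G. Kramer, "Mismatched models to lower bound the capacity of dual-polarization optical fiber channels," arXiv:2104.07979.
6. M. Secondini and E. Forestieri, "Scope and limitations of the nonlinear Shannon limit," J. Lightwave Technol. **35**, 893 (2017).
7. M. I. Yousefi, G. Kramer and F. R. Kschischang, arXiv:1502.06455; G. Kramer, M. I. Yousefi and F. R. Kschischang, arXiv:1503.07652.
8. K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich and S. K. Turitsyn, Phys. Rev. Lett. **91**, 203901 (2003).
9. M. Sefidgaran and M. Yousefi, "Lower bound on the capacity of the continuous-space SSFM model of optical fiber," arXiv:2011.11341.
10. G. Kramer, "Autocorrelation function for dispersion-free fiber channels with distributed amplification," arXiv:1705.00454.
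11. M. I. Yousefi and F. R. Kschischang, IEEE Trans. Inf. Theory **60**, 4312 (2014).
12. J.-W. Goossens, M. I. Yousefi, Y. Jaouën and H. Hafermann, arXiv:1707.08589.
13. P. Kazakopoulos and A. L. Moustakas, "Spectral efficiency expression for the non-linear Schrödinger channel in the low noise limit using scattering data," arXiv:2502.17702.
14. J. M. Kahn and K.-P. Ho, IEEE J. Sel. Top. Quantum Electron. **10**, 259 (2004).
15. C. Qu, L. P. Pitaevskii and S. Stringari, Phys. Rev. Lett. **116**, 160402 (2016); T. Congy, A. M. Kamchatnov and N. Pavloff, SciPost Phys. **1**, 006 (2016).
16. L. A. Takhtajan, Phys. Lett. A **64**, 235 (1977).
17. A. S. Fokas, Proc. R. Soc. Lond. A **453**, 1411 (1997).
18. R. L. Jerrard and D. Smets, "On the motion of a curve by its binormal curvature," arXiv:1109.5483.
19. F. Planchon and L. Vega, Ann. Sci. Éc. Norm. Supér. **42**, 261 (2009).
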